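# Asymptotic Risk of Learning-Rate Schedules beyond Least Squares: Bias, Variance and Sharpness Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the last iterate of stochastic gradient descent (SGD) on a class of non-quadratic, possibly non-convex objectives whose Hessian at the optimum has a power-law spectrum. For arbitrary schedules with small enough steps, we express the risk, with exact constants, through three terms: the bias and the variance of least squares, and a drift along the gradient of the sharpness. The drift has its own exponent $\mu$, which produces a phase transition. Below a threshold, the tuned risk of Warmup-Stable-Decay (WSD) is equivalent to that of least squares. This case includes logistic and softmax regression with any bounded features. Above the threshold, the risk decays as $T^{-2\omega/(\omega+2+\mu)}$, where $T$ is the horizon and $\omega$ the source exponent, and the best cooldown length lies strictly inside $(0,1)$. On an explicit non-convex objective, we prove that no schedule with steps in $[0,1/2]$ improves this rate.

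## 1 Introduction

Two theories are used to reason about learning-rate schedules. Convex worst-case bounds apply to many losses, but ignore the spectrum of the problem (Defazio et al., 2023; Schaipp et al., 2025). Least-squares analyses account for the spectrum, but rely on linear dynamics. The most explicit of them, by Colomban, Bach and Schaipp (2026), gives asymptotic equivalents for WSD in Slock's model, where each sample activates one eigendirection. It concludes that the cooldown should span the whole run.

Least squares is studied as a proxy for other losses, so one would like to know when its predictions remain correct, and what replaces them otherwise. A Taylor expansion does not settle this. The Hessian has no spectral gap, and a small nonlinear force can accumulate in flat directions throughout training.

**Summary and contributions.** Under a regularity condition on the nonlinear part of the gradient, we answer both questions.

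- We compute the risk for schedules of arbitrary shape (Theorem 3.1). The nonlinearity enters through a single vector, the sharpness gradient.
- We obtain explicit equivalents (Theorem 4.2) and the boundary at which least-squares predictions fail (Theorem 5.1). Beyond it, both the optimal learning-rate and the risk have new exponents.
- In that phase, linear decay is a local *maximum* of the risk among cooldown lengths (Theorem 5.2).
- On a non-convex example, the new rate is optimal among all schedules with steps at most $1/2$ (Theorem 5.3).

**Setup.** Let $f$ be a differentiable function on a Hilbert space, with a global minimizer $\theta_*$, minimum $f_*$ and Hessian $H$ at $\theta_*$. We write $\delta=\theta-\theta_*$.

**Stochastic gradient descent (SGD).** Given i.i.d. centered random fields $\xi_k(\cdot)$, the iterates are
$$\theta_{k+1}=\theta_k-\gamma_k\big(\nabla f(\theta_k)+\xi_k(\theta_k)\big),\qquad 0\le k<T .$$
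The risk is $\mathcal R_T:=\mathbb E\min\{f(\theta_T)-f_*,\,T^{10}\}$. The cap only spares us assumptions on $f$ at infinity. For large $T$ it is never reached in Examples 1 and 3 below, where $\|\theta_T\|=O(T)$.

**Learning-rate schedule.** A schedule is any deterministic sequence $\gamma_k\ge0$, which may depend on $T$. We set
$$\gamma:=\max_k\gamma_k,\qquad \tau:=\sum_k\gamma_k,\qquad \tau_k:=\sum_{j>k}\gamma_j .$$
WSD with cooldown length $c\in(0,1]$ is $\gamma_k=\gamma\min\{1,(T-k)/(cT)\}$.

**Notations.** Let $\|u\|_p:=\|H^{p/2}u\|$. Thus $\|\cdot\|_0$ is the Hilbert norm and $\frac12\|\delta\|_1^2$ is the quadratic approximation of $f-f_*$. For $\mu\in[0,1)$, let
$$|u|_\mu:=\sup_{s\ge0}\,(1+s)^{(1-\mu)/2}\|e^{-sH}u\| .$$
This norm is finite when $u$ has squared mass $O(\lambda^{1-\mu})$ on the eigenvalues below $\lambda$. We write $\sim$ when a ratio tends to $1$, and $\asymp$ when it stays between positive constants.

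### 1.1 The Model

**Assumption 1.1 (Power laws).** $H$ has an orthonormal eigenbasis $(q_i)$ with eigenvalues $\lambda_i=Li^{-\alpha}$, where $\alpha>1$ and, after rescaling, $L\le1$. Moreover $\langle\delta_0,q_i\rangle^2=\Delta i^{-\beta}$ with $\Delta>0$. We set $\omega:=1+(\beta-1)/\alpha$.

**Assumption 1.2 (Nonlinearity).** There is $\mu\in[0,1)$ with $1<\omega<2-\mu$ such that the following holds, with $r:=(1+\mu)/2$. On bounded sets, $\nabla f$ is Lipschitz and
$$\nabla f(\theta_*+\delta)=H\delta+H^{1/2}n(\delta)+Q[\delta,\delta]+\rho(\delta),$$
where $Q$ is symmetric bilinear and
$$\|n(\delta)\|\le C\|\delta\|_r\|\delta\|_{1-r},\qquad |\rho(\delta)|_\mu\le C\|\delta\|\,\|\delta\|_r\|\delta\|_1,$$
$$|Q[u,w]|_\mu\le C\big(\|u\|_r\|w\|_1+\|u\|_1\|w\|_r\big).$$

The exponent $\mu$ measures how strongly an error in sharp directions can push the iterate in flat ones.

**Assumption 1.3 (Noise and initialization).** The covariance of $\xi(\theta_*)$ is $\sigma^2H$ with $\sigma>0$. On bounded sets, every moment of $\|\xi(\theta)\|$ is bounded and $\mathbb E\|\xi(\theta)-\xi(\theta_*)\|^2\le C\|\delta\|_{1-r}^2$. The gradient flow of $f$ started at $\theta_0$ converges to $\theta_*$.

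We define the *sharpness gradient* by
$$g:=2\sum_iQ[q_i,q_i]\quad\text{if }\alpha r>1,\qquad g:=0\quad\text{otherwise}.$$
The series converges in $|\cdot|_\mu$, and the proof shows that $Q$ is negligible when $\alpha r\le1$. When $Q=\frac12\nabla^3f(\theta_*)$, the series is the gradient of $\operatorname{Tr}\nabla^2f$ at $\theta_*$.

The following examples are verified in Appendix B.1, given Assumption 1.1 and $1<\omega<2-\mu$.

**Example 1 (Linear predictors).** Consider well-specified logistic or softmax regression, or least squares with bounded independent label noise. For any distribution of bounded features, Assumptions 1.2 and 1.3 hold with $\mu=0$ and $Q=\rho=0$. The initial distance need not be small.

**Example 2 (Nonlinear regression).** Consider the square loss with $y=F(\theta_*,x)+\varepsilon$, where the noise is independent and centered, with variance $\sigma^2$ and finite moments. Let $\mu\le1/3$, and let $\nabla F(\theta_*,x)$ be bounded. Suppose that, on bounded sets and uniformly in $x$,
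$$|D^2F[u,w]|\le C\|u\|_{1-\mu}\|w\|_{1-\mu},\qquad |D^3F[u,w,w']|\le C\|u\|_{1-\mu}\|w\|_{1-\mu}\|w'\| .$$
Then both assumptions hold whenever the gradient flow converges to $\theta_*$.

**Example 3 (A valley of varying width).** Let $\mu\in(0,1)$, $\sum_i\lambda_i=1$ and $\varphi(u)=1+\frac12\tanh u$. On $\ell^2$, define
$$f(\theta)=\frac{\lambda_1}2\,\varphi(\langle h,\theta\rangle)\,\theta_1^2+\frac12\sum_{i\ge2}\lambda_i\theta_i^2,$$
with $h_1=0$ and $h_i=(-1)^ii^{-(1+\alpha(1-\mu))/2}$ for $i\ge2$. The initial point has coordinates $i^{-\beta/2}$. The noise is that of Slock's model at its optimum: $\xi=\pm\sigma q_i$, each with probability $\lambda_i/2$. Both assumptions hold, and $g=\lambda_1h/2=\nabla\operatorname{Tr}\nabla^2f(0)$ if $\alpha r>1$. This function is non-convex in every neighborhood of $\theta_*=0$.

## 2 Related Work

**Least squares and optimal schedules.** Li et al. (2025) express the risk, up to constants, as a functional of the schedule. Li et al. (2026) and Bordelon and Mori (2026) optimize such functionals, and find the rate $T^{-\omega/(\omega+1/\alpha)}$ in our range of $\omega$. Colomban et al. (2026) resolve the constants for WSD, and list the quadratic loss and Slock's model among their limitations.

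**Other losses.** Marteau-Ferey et al. (2019) extend source and capacity rates to regularized empirical risk minimization with self-concordant losses. Bai et al. (2025) obtain optimal rates for a truncated variant of kernel SGD. Cross-entropy scaling laws are known for specific data models (Tsiolis et al., 2026; Chen et al., 2026; Benhaim et al., 2026). Grimmer and Shen (2026) find the exact *worst case* of smooth convex SGD. Conditions in the spirit of Assumption 1.2 appear in nonlinear inverse problems (Hanke et al., 1995). To our knowledge, none of these works gives an equivalent of the risk on each instance as a function of the schedule.

**Noise-induced drift.** The idea that label noise makes SGD descend the trace of the Hessian is due to Blanc et al. (2020), Damian et al. (2021) and Li, Wang and Arora (2022), who work in fixed dimension. Dieuleveut et al. (2020) compute the related $O(\gamma)$ bias under strong convexity. Our contribution is to determine the effect of this force on the final risk when there is no spectral gap.

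**Cooldown length.** Schaipp et al. (2025) and Colomban et al. (2026) favor $c=1$, while Hägele et al. (2024) observe that short cooldowns suffice. Valley landscapes have been proposed to explain WSD (Wen et al., 2024; Liu et al., 2025). Example 3 is a power-law version of these models.

## 3 Computation of the Risk

**Admissible schedules.** A sequence of schedules is *admissible* if, for some $\kappa>0$ and all large $T$,
$$\tau\ge T^{\kappa}\qquad\text{and}\qquad\gamma\,\tau^{\max\{1/\alpha,\,r\}}\le T^{-\kappa}.\tag{1}$$
The second condition says that the noise moves the parameters by a vanishing distance. No monotonicity or regularity is required.

Define the drift, the variance and the predicted risk by
$$d_T:=-\frac{\sigma^2}4\sum_k\gamma_k^2\,e^{-\tau_kH}g,\qquad V_T:=\frac{\sigma^2}2\sum_k\gamma_k^2\operatorname{Tr}\big(H^2e^{-2\tau_kH}\big),$$
$$\widetilde{\mathcal R}_T:=\frac12\big\|e^{-\tau H}\delta_0+d_T\big\|_1^2+V_T .\tag{2}$$

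**Theorem 3.1.** Under Assumptions 1.1–1.3, for every admissible sequence of schedules there is $\kappa'>0$ such that, for every $\epsilon>0$ and $T$ large enough,
$$\Big|\mathcal R_T^{1/2}-\widetilde{\mathcal R}_T^{1/2}\Big|\le T^{-\kappa'}\big(\widetilde{\mathcal R}_T^{1/2}+\mathcal E_T\big)+\gamma T^{\epsilon}\,\mathbf 1_{\mu=0},$$
where $\mathcal E_T^2:=\tau^{-\omega}+\gamma\tau^{1/\alpha-1}+\gamma^2\tau^{\mu}$.

The proof is in Appendices B.2 and B.3. Step $k$ affects (2) twice. It injects a centered perturbation of size $\gamma_k$, and a deterministic one of size $\gamma_k^2$. The centered perturbations add in quadrature, while the deterministic ones all point the same way and can dominate.

## 4 Asymptotic Analysis

To evaluate (2), we impose a power law on $g$. We say that the drift is *present* if $\mu>0$ and $\alpha r>1$.

**Assumption 4.1.** If the drift is present, then $\langle g,q_i\rangle^2\sim G\,i^{-1-\alpha(1-\mu)}$ with $G>0$, and the signs of $\langle g,q_i\rangle\langle\delta_0,q_i\rangle$ have Cesàro mean zero.

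This holds in Examples 1 and 3. The condition on signs removes the cross term in (2). We exclude the logarithmic case $\alpha=2$, and set $v:=\max\{1/\alpha,1/2\}$,
$$C_B:=\frac{L\Delta\,\Gamma(\omega)}{2\alpha(2L)^{\omega}},\qquad C_D:=\frac{\sigma^4G\,\Gamma(2-\mu)}{32\,\alpha L^{1-\mu}} .$$
With $X:=(2-c)/c$ and $\eta(x):=\min\{1,\sqrt x\}$, let
$$J_\mu(c):=\frac{(1+X)^2}{X^{2+\mu}}\,P(X),\qquad P(X):=\int_0^X\!\!\int_0^X\frac{\eta(x)\eta(y)}{(x+y)^{2-\mu}}\,dx\,dy .$$

**Theorem 4.2.** Under Assumptions 1.1–1.3 and 4.1, the following hold along admissible base learning-rates.

1. For the constant schedule, $\mathcal R_T\sim C_B\tau^{-\omega}+\sigma^2\gamma\operatorname{Tr}(H)/4$.
2. For WSD, $V_T\asymp\tau^v/T$ and
$$\mathcal R_T\sim C_B\,\tau^{-\omega}+V_T+C_D\,J_\mu(c)\,\frac{\tau^{2+\mu}}{T^2},\tag{3}$$
where the last term is omitted if the drift is not present.

With constant steps, the variance always hides the drift. A run can therefore agree with least squares during its stable phase and depart from it polynomially after the cooldown.

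## 5 Optimal Learning-Rate

### 5.1 Optimal Risk

We call an admissible sequence $\gamma_T^*$ *optimal* if $\liminf\mathcal R_T(\gamma_T)/\mathcal R_T(\gamma_T^*)\ge1$ for every admissible sequence $\gamma_T$.

**Theorem 5.1 (Phase transition).** Consider WSD with fixed $c\in(0,1]$, under the assumptions of Theorem 4.2.

1. If $\mu<\omega+2v-2$, the optimal base learning-rate of least squares in Slock's model, with the same $(L,\alpha,\Delta,\beta,\sigma)$, is optimal for $f$. The two resulting risks are equivalent, and of order $T^{-\omega/(\omega+v)}$.
2. If $\mu>\omega+2v-2$, then $\gamma^*_T=2\tau_*/((2-c)T)$ is optimal, where
$$\tau_*:=\Big(\frac{\omega\,C_B\,T^2}{(2+\mu)\,C_D\,J_\mu(c)}\Big)^{\frac1{\omega+2+\mu}} .$$
The resulting risk is
$$\mathcal R_T(\gamma_T^*)\sim\Big(1+\frac\omega{2+\mu}\Big)C_B\,\tau_*^{-\omega}\asymp T^{-q},\qquad q:=\frac{2\omega}{\omega+2+\mu}.\tag{4}$$

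| Phase | Base learning-rate | Risk | Best cooldown |
|---|---|---|---|
| $\mu<\omega+2v-2$ | $T^{-1+1/(\omega+v)}$ | $T^{-\omega/(\omega+v)}$ | $c^*=1$ |
| $\mu>\omega+2v-2$ | $T^{-(\omega+\mu)/(\omega+2+\mu)}$ | $T^{-2\omega/(\omega+2+\mu)}$ | $0<c^*<1$ |

Example 1 always lies in the first phase. Hence, for $1<\beta<\alpha+1$, the tuned WSD formulas of Colomban et al. (2026) hold with the same constants for logistic and softmax regression, whatever the distribution of the bounded features.

In the second phase, $\alpha$ no longer enters the exponents once $\omega$ and $\mu$ are given. As $\omega\downarrow1$ and $\mu\uparrow1$, both exponents tend to $1/2$, the value given by convex worst-case bounds.

### 5.2 Cooldown Length and Learning-Rate Transfer

In the first phase, $c^*=1$ follows from Corollary 5.2 of Colomban et al. (2026). In the second, the tuned risk is proportional to $J_\mu(c)^{\omega/(\omega+2+\mu)}$.

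**Theorem 5.2 (Interior cooldown).** Let $\mu\in(0,1)$. The function $J_\mu$ extends continuously to $[0,1]$, and both endpoints are strict local maxima. Hence its minimizers lie in $(0,1)$.

The best cooldown thus depends on $\mu$ alone. Moreover, the constant stays bounded as $c\to0$, whereas it diverges for least squares. For $\mu=1/2$, integration gives
$$P(X)=4X\operatorname{arsinh}(X^{-1/2})+4\sqrt{X+1}-4\sqrt{2X}-\tfrac43\big(\operatorname{arsinh}1+\sqrt2\big).$$

| $c$ | $0^+$ | $0.2$ | $0.4$ | $1$ |
|---|---|---|---|---|
| $J_{1/2}(c)$ | $2.34$ | $1.81$ | $1.77$ | $1.86$ |

Here a $20\%$ cooldown is slightly better than linear decay. Transfer between cooldown lengths remains independent of the horizon:
$$\frac{\gamma_T^*(1)}{\gamma_T^*(c)}=(2-c)\Big(\frac{J_\mu(c)}{J_\mu(1)}\Big)^{\frac1{\omega+2+\mu}} .$$

### 5.3 Arbitrary Schedules

Beyond the admissible range, the risk depends on the global shape of $f$. For Example 3 we can remove the restriction.

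**Theorem 5.3.** In Example 3, suppose that $\omega+2v-2<\mu<q$. The second inequality holds whenever $\mu\le1/2$. Then
$$\inf_{(\gamma_k)\in[0,1/2]^T}\mathcal R_T\asymp T^{-q}.$$
For WSD with any fixed $c\in(0,1]$, the infimum of $\mathcal R_T$ over $\gamma\in(0,1/2]$ is equivalent to (4).

For instance, take $\alpha=3$, $\beta=1.3$ and $\mu=1/2$. Least squares predicts the exponent $11/16$ for WSD, and $33/43$ for a steeper cooldown. The true exponent is $11/18$. WSD attains it, and no other shape improves it.

## 6 Analysis with a Minibatch

For a fixed batch size $b$, the averaged noise satisfies Assumption 1.3 with $\sigma^2/b$ in place of $\sigma^2$. Since $C_D$ is proportional to $\sigma^4$, (4) depends on $(\sigma,T)$ only through $\sigma^2/T$, as does the tuned least-squares risk. In both phases, the tuned risk is therefore asymptotically a function of $bT$. At a fixed sample budget, a fixed batch size does not reduce the drift.

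## 7 Limitations

We assume $1<\omega<2-\mu$ and a noise covariance proportional to $H$ at the optimum. The Hessian must be injective, which excludes continuous symmetries, and we have not verified Assumption 1.2 or measured $\mu$ for deep networks. Outside Theorem 5.3, optimality refers to admissible learning-rates, and larger ones might do better on some objectives. Adaptive methods and growing batch sizes are not covered.

## 8 Conclusion

For the objectives considered here, the last-iterate risk is determined by the Hessian, the initial error, the noise level and the sharpness gradient. When the sharpness gradient has little mass in flat directions, least squares predicts the tuned risk exactly. Otherwise it gives the wrong exponent, the wrong learning-rate and the wrong cooldown length, and (3) supplies the correction.

## References

- Bai, Christmann, Shi (2025). Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. arXiv:2510.04237.
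- Benhaim, Bach, Kunstner (2026). The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334.
- Benveniste, Métivier, Priouret (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
- Bordelon, Mori (2026). Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.
- Chen, Zheng, Liu, Zhou, Zhou (2026). Metric-dependent scaling laws for sketched multiclass softmax regression. arXiv:2611.31995.
- Colomban, Bach, Schaipp (2026). Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518.
- Da Prato, Debussche (2002). Two-dimensional Navier–Stokes equations driven by a space-time white noise. J. Funct. Anal.
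- Damian, Ma, Lee (2021). Label noise SGD provably prefers flat global minimizers. NeurIPS.
- Defazio, Cutkosky, Mehta, Mishchenko (2023). Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
- Dieuleveut, Durmus, Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. Ann. Statist.
- Grimmer, Shen (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
- Guo, Wang (2012). Decay of dissipative equations and negative Sobolev spaces. Comm. PDE.
- Hägele et al. (2024). Scaling laws and compute-optimal training beyond fixed training durations. NeurIPS.
- Hanke, Neubauer, Scherzer (1995). A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numer. Math.
- Li, B., et al. (2025). Functional scaling laws in kernel regression: loss dynamics and learning rate schedules. NeurIPS.
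- Li, B., et al. (2026). Optimal learning rate schedules under functional scaling laws: power decay and warmup-stable-decay. arXiv:2602.06797.
- Li, Z., Wang, Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. ICLR.
- Liu, Liu, Gore, Tegmark (2025). Neural thermodynamic laws for large language model training. Preprint.
- Marteau-Ferey, Ostrovskii, Bach, Rudi (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. COLT.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab.
- Schaipp et al. (2025). The surprising agreement between convex optimization theory and learning-rate scheduling for large model training. ICML.
- Tsiolis, Wu, Thrampoulidis, Erdogdu (2026). SGD in multiclass logistic regression: sequential learning and scaling laws. arXiv:2609.07868.
- Wen et al. (2024). Understanding warmup-stable-decay learning rates: a river valley loss landscape perspective. Preprint.

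## Appendix A. Notations and Basic Estimates

Constants $C,c_1>0$ do not depend on $T$ and may change between lines. All steps are at most $1/2$. For $-1\le j<k$, set
$$t_k:=1+\sum_{l<k}\gamma_l,\qquad s_{jk}:=1+\sum_{j<l<k}\gamma_l,\qquad\Phi_{jk}:=\prod_{j<l<k}(I-\gamma_lH).$$

**Norms.** The map $p\mapsto\|u\|_p$ is nonincreasing and log-convex. In particular $\|u\|_r\|u\|_{1-r}\le\|u\|\,\|u\|_1$. For $t\ge1$, let $\|u\|_{(t)}^2:=\|u\|_1^2+\|u\|^2/t$. Then
$$\|u\|_p\le t^{(1-p)/2}\|u\|_{(t)},\qquad p\in[0,1].\tag{5}$$

**Smoothing.** Write $s=s_{jk}\le t_k$. Since $0\preceq\Phi_{jk}\preceq e^{-(s-1)H}$, we have $\|\Phi_{jk}u\|_{(t_k)}\le Cs^{-1/2}\|e^{-(s-1)H/2}u\|$. Hence
$$\|\Phi_{jk}u\|_{(t_k)}\le C\min\big\{s^{-1/2}\|u\|,\ s^{-1}\|u\|_{-1},\ s^{\mu/2-1}|u|_\mu\big\},\tag{6}$$
and $\|\Phi_{-1,k}\delta_0\|_{(t_k)}\le Ct_k^{-\omega/2}$.

**Convolution.** If $Z\ge0$ and $tZ(t)$ is nondecreasing, then
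$$\sum_{j<k}\frac{\gamma_jZ(t_j)}{s_{jk}}\le Z(t_k)\sum_{j<k}\gamma_j\Big(\frac1{t_j}+\frac1{s_{jk}}\Big)\le C\log(2t_k)\,Z(t_k),\tag{7}$$
because $t_k\le t_j+s_{jk}$.

**Nonlinearity.** Let $\mathcal N(\delta):=\nabla f(\theta_*+\delta)-H\delta$. For $p>0$, $\|u\|_{-p}^2$ is proportional to $\int_0^\infty s^{p-1}\|e^{-sH}u\|^2ds$. As $1-r<1-\mu$, this gives $\|u\|_{-(1-r)}\le C|u|_\mu$. Therefore, on bounded sets,
$$|\langle\mathcal N(\delta),w\rangle|\le C\|\delta\|_r\big(\|\delta\|_{1-r}\|w\|_1+\|\delta\|_1\|w\|_{1-r}\big).\tag{8}$$
In particular $|\langle\mathcal N(\delta),\delta\rangle|\le C\|\delta\|\,\|\delta\|_1^2$. Integrating along a segment,
$$f(\theta_*+\delta)-f_*=\tfrac12\|\delta\|_1^2\,\big(1+O(\|\delta\|)\big).\tag{9}$$

**Martingales.** For Hilbert-valued martingale differences $D_j$ and $p\ge2$, the Rosenthal–Burkholder inequality (Pinelis, 1994, Theorem 4.1) states that
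$$\Big\|\sum_jD_j\Big\|_{L^p}\le C_p\Big\|\Big(\sum_j\mathbb E[\|D_j\|^2\mid\mathcal F_j]\Big)^{1/2}\Big\|_{L^p}+C_p\big\|\max_j\|D_j\|\big\|_{L^p}.$$
Suppose there are at most $T$ terms, $\|D_j\|_{L^p}\le C_p\gamma$ for all $p$, and the sum of conditional variances is at most a deterministic $\Sigma^2$. Markov's inequality then gives, for every $\epsilon>0$,
$$\Big\|\sum_jD_j\Big\|\le T^{\epsilon/2}(\Sigma+\gamma)\tag{10}$$
*with overwhelming probability* (w.o.p.), meaning with probability $1-O(T^{-A})$ for every $A$. This notion is stable under polynomially many intersections.

## Appendix B. Proofs

### B.1 Preliminary Proofs

Since $1<\omega<2-\mu$, we may fix $a$ such that
$$\frac{\omega-1}2<a<\min\{\omega-1,\ 1-r\}.$$
The next lemma uses the negative-norm method for dissipative equations (Guo and Wang, 2012).

**Lemma B.1.** The gradient flow satisfies $\|\delta(t-1)\|_{(t)}\le K_0\,t^{-(1+a)/2}$ for some $K_0$ and all $t\ge1$.

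*Proof.* The flow converges, so it is bounded. By (8), $\frac d{dt}\|\delta\|^2\le-\|\delta\|_1^2$ for large $t$. Thus $\int_0^\infty\|\delta\|_1^2\,dt<\infty$.

We have $\|\delta_0\|_{-a}<\infty$ because $a<\omega-1$. The velocity is bounded in $\|\cdot\|_{-a}$ because $a<1-r$. By (8),
$$|\langle\mathcal N(\delta),H^{-a}\delta\rangle|\le C\|\delta\|_1\big(\|\delta\|_0\|\delta\|_{1-2a}+\|\delta\|_r\|\delta\|_{1-r-2a}\big)\le C\|\delta\|_1\|\delta\|_{-a}\|\delta\|_{1-a}.$$
The last step is log-convexity: both pairs of indices lie in $[-a,1-a]$ and sum to $1-2a$. Young's inequality now gives
$$\tfrac d{dt}\|\delta\|_{-a}^2=-2\|\delta\|_{1-a}^2-2\langle\mathcal N(\delta),H^{-a}\delta\rangle\le C\|\delta\|_1^2\|\delta\|_{-a}^2 .$$
By Grönwall's lemma, $\|\delta\|_{-a}$ is bounded. By interpolation,
$$\|\delta\|^{1+a}\le C\|\delta\|_1^a.\tag{11}$$
Hence $y=\|\delta\|^2$ eventually satisfies $y'\le-c_1y^{1+1/a}$, so $y=O(t^{-a})$. Finally, $f$ decreases along the flow, so (9) yields $t\|\delta(t)\|_1^2\le C\int_{t/2}^t\|\delta\|_1^2\le Cy(t/2)$ for large $t$. ∎

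**Example 1.** Write the prediction as $x\theta$, where $x$ is a uniformly bounded random operator into $\mathbb R^m$. The loss is $A(x\theta)-\langle y,x\theta\rangle$, with $A(u)=\frac12|u|^2$ or $A(u)=\log(1+\sum_le^{u_l})$. The second and third derivatives of $A$ are bounded, and its Hessian is uniformly positive on bounded sets.

Thus $\mathbb E|xw|^2\asymp\|w\|_1^2$ and $|\langle\mathcal N(\delta),w\rangle|\le C\chi\|w\|_1$, where $\chi^2:=\mathbb E|x\delta|^4$. The operator $M:=\mathbb E[|x\delta|^2x^*x]$ satisfies $|\langle u,Mw\rangle|\le C\chi\|u\|\,\|w\|_1$, that is, $M^2\preceq C\chi^2H$. Operator monotonicity of the square root gives
$$\chi^2=\langle\delta,M\delta\rangle\le C\chi\|\delta\|_{1/2}^2 .$$
This is Assumption 1.2 with $\mu=0$.

The noise covariance at $\theta_*$ is $\sigma^2H$, with $\sigma=1$ for cross-entropy, and $\mathbb E\|\xi(\theta)-\xi(\theta_*)\|^2\le C\|\delta\|_1^2$. By convexity, the flow is bounded and $\int(f-f_*)\,dt<\infty$. On bounded sets $f-f_*\asymp\|\delta\|_1^2$. The derivation of (11) therefore applies, and it shows that $\delta(t)\to0$.

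**Example 2.** Let $\phi:=\nabla F(\theta_*,x)$, so that $H=\mathbb E[\phi\otimes\phi]$. The remainder $e:=F(\theta,x)-F(\theta_*,x)-\langle\phi,\delta\rangle$ is $O(\|\delta\|_{1-\mu}^2)$. Take
$$H^{1/2}n=\mathbb E[e\phi],\qquad Q[\delta,\delta]=\mathbb E\big[\langle\phi,\delta\rangle\nabla^2F(\theta_*,x)\delta\big].$$
Then $\|n\|\le C\|\delta\|_{1-\mu}^2$. In the norm $\|\cdot\|_{-(1-\mu)}$, which dominates $|\cdot|_\mu$ up to a constant, we have
$$Q[u,w]=O\big(\|u\|_1\|w\|_{1-\mu}+\|u\|_{1-\mu}\|w\|_1\big),\qquad\rho=O\big(\|\delta\|\,\|\delta\|_1\|\delta\|_{1-\mu}+\|\delta\|_{1-\mu}^3\big).$$
Since $1-\mu\ge r\ge1/2$, Assumption 1.2 follows. The stochastic gradient differs from its value at $\theta_*$ by $O(\|\delta\|_{1-\mu})$ in $L^2$, which gives the noise condition.

**Example 3.** With $u=\langle h,\theta\rangle$,
$$\nabla f(\theta)=H\theta+\lambda_1(\varphi(u)-1)\theta_1q_1+\tfrac12\lambda_1\varphi'(u)\theta_1^2\,h .$$
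We have $|h|_\mu<\infty$, so $|u|\le C\|\theta\|_{1-r}$, and the second term qualifies as $H^{1/2}n$. The third splits into $Q[\theta,\theta]=\frac14\lambda_1\theta_1^2h$ and a remainder with $|\rho|_\mu\le C|u|\theta_1^2$.

Along the flow, $\theta_1$ decays exponentially. The other coordinates follow the linear flow with an integrable forcing, so they tend to $0$ in norm.

At $\theta=\theta_1q_1$, the Hessian evaluated on $q_1$ and $w\perp q_1$ has determinant $\lambda_1\|w\|_1^2-\frac14\lambda_1^2\theta_1^2\langle h,w\rangle^2$. If $\theta_1\ne0$, this is negative for some $w$, because $\|h\|_{-1}=\infty$.

### B.2 Reduction to a Quadratic Forcing

As in Da Prato and Debussche (2002), we subtract the linear stochastic part. Let $z_0=0$ and
$$z_{k+1}=(I-\gamma_kH)z_k-\gamma_k\xi_k(\theta_*),\qquad\psi_k:=\delta_k-z_k .$$
Fix a sufficiently small $\epsilon>0$. Set $\ell:=T^\epsilon$, $\nu:=\ell\sqrt\gamma$ and
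$$S(t):=\sqrt{\gamma t^{1/\alpha-1}}+\gamma t^{\mu/2},\qquad Y(t):=t^{-(1+a)/2}+\ell^3S(t),$$
$$W(t):=\nu t^{r/2}Y(t)+t^{1/2}Y(t)^2 .$$
By (1), for $1\le t\le t_T$,
$$\nu t^{r/2}+\ell^3t^{1/2}S(t)\le T^{-\kappa/4}.\tag{12}$$
The function $t^{(1+a)/2}Y$ is nondecreasing, and $a<1-r$. It follows that (7) applies to each of $1$, $t^rY^2$, $W$ and $t^{-\mu/2}W$.

**Lemma B.2.** Let $\mathcal D_k:=\sum_{j<k}\gamma_j\Phi_{jk}Q[z_j,z_j]$. W.o.p., for all $k\le T$ and with $t=t_k$, we have $\|\delta_k\|\le Ct^{1/2}Y(t)$ and
$$\|\psi_k-\Phi_{-1,k}\delta_0+\mathcal D_k\|_{(t)}\le C\log(2t)\big(\nu^2+W(t)\big),\tag{13}$$
$$\|\mathcal D_k\|_{(t)}\le C\log(2t)\big(\nu^2t^{\mu/2}+W(t)\big).\tag{14}$$

*Proof.* **The linear part.** Since $\sum_j\gamma_jH\Phi_{jk}=I-\Phi_{-1,k}$,
$$\mathbb E\langle z_k,q_i\rangle^2\le\sigma^2\gamma\min\{1,\lambda_it_k\}.\tag{15}$$
Summing over $i$ gives $\mathbb E\|z_k\|_p^2\le C\gamma\log(2t_k)(1+t_k^{1/\alpha-p})$. By (10), w.o.p.,
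$$\|z_k\|_p\le\nu+\ell\,t_k^{(1-p)/2}S(t_k),\qquad p\in\{0,1-r,r,1\}.\tag{16}$$

**Stopping.** Let $k_*$ be the first index at which (16) fails or $\|\psi_k\|_{(t_k)}>(K_0+1)Y(t_k)$. Set $k_*=T+1$ if there is none. For $j<k_*$ and $t=t_j$, (5) gives
$$\|\psi_j\|_p\le Ct^{(1-p)/2}Y,\qquad\|z_j\|_p+\|\delta_j\|_p\le C\big(\nu+t^{(1-p)/2}Y\big).$$
As $\nu\le t^{1/2}Y$, we have $\|\delta_j\|\le Ct^{1/2}Y\le C$. We insert these bounds in Assumption 1.2 and use $1-r=r-\mu\le r$:
$$\|n(\delta_j)\|\le C(\nu^2+W),\qquad|Q[z_j,z_j]|_\mu\le C(\nu^2+t^{-\mu/2}W),$$
$$|Q[\delta_j,\delta_j]-Q[z_j,z_j]|_\mu+|\rho(\delta_j)|_\mu\le Ct^{-\mu/2}W .$$
For $\rho$, we also used $\nu^2t^{1/2}Y=t^{-\mu/2}(\nu t^{r/2})^2Y\le t^{-\mu/2}W$.

**Multiplicative noise.** Let
$$M_k:=\sum_{j<k}\gamma_j\Phi_{jk}\big(\xi_j(\theta_j)-\xi_j(\theta_*)\big)\mathbf 1_{j<k_*}.$$
By Assumption 1.3, (6) and (7), the conditional variances in $\|\cdot\|_{(t_k)}$ sum to at most $C\gamma\log(2t_k)(\nu^2+t_k^rY(t_k)^2)$. By (10), w.o.p., $\|M_k\|_{(t_k)}\le\nu^2+W(t_k)$.

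For $k\le k_*$, unrolling the recursion gives
$$\psi_k=\Phi_{-1,k}\delta_0-\sum_{j<k}\gamma_j\Phi_{jk}\mathcal N(\delta_j)-M_k .$$
Applying (6), the bound $s_{jk}^{\mu/2}\le t_k^{\mu/2}$ and (7) proves (13) and (14) for $k\le\min\{k_*,T\}$.

**The process does not stop.** For such $k$ and $t=t_k$, (12)–(14) imply
$$\frac{\|\psi_k\|_{(t)}}{Y(t)}\le Ct^{-(\omega-1-a)/2}+C\log(2t)\big(\ell^{-1}+t^{-a/2}+T^{-\kappa/4}\big).$$
For large $T$, this is at most $1$ as soon as $t$ exceeds a constant $t_*$.

For $t_k\le t_*$, (10) gives $\|\sum_{j<k}\gamma_j\xi_j(\theta_j)\mathbf 1_{j<k_*}\|\le\nu$ w.o.p. Since $\nabla f$ is Lipschitz on bounded sets, the discrete Grönwall lemma yields $\|\delta_k-\delta(t_k-1)\|=O(\nu)$ for $k\le k_*$. Also $\|z_k\|=o(1)$. Lemma B.1 then gives $\|\psi_k\|_{(t_k)}\le(K_0+1)Y(t_k)$.

In both cases the stopping condition is not met, so $k_*=T+1$ w.o.p. ∎

### B.3 Proof of Theorem 3.1

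It remains to replace $Q[z_j,z_j]$ by its time average. We use a Poisson equation, a classical device in stochastic approximation (Benveniste et al., 1990). Let $\bar d_T:=-\frac{\sigma^2}4\sum_j\gamma_j^2\Phi_{jT}g$.

**Lemma B.3.** Suppose the drift is present. There are $\kappa''>0$, independent of $\epsilon$, and an event $\Omega$ of overwhelming probability such that
$$\mathbb E\big[\|\mathcal D_T+\bar d_T\|_1^2\,\mathbf 1_\Omega\big]^{1/2}\le C\nu^2\tau^{\mu/2}T^{-\kappa''}.$$

*Proof.* Let $\Pi$ project on $q_1,\dots,q_N$. Set $y_j:=\Pi z_j$, $g_N:=2\sum_{i\le N}Q[q_i,q_i]$ and $\zeta:=(\alpha r-1)/2>0$. By (15) and (10), w.o.p.,
$$\|z_j\|_r\le\nu,\qquad\|y_j\|\le\nu\sqrt N,\qquad\|z_j-y_j\|_r\le\nu(N^{-\zeta}+\sqrt\gamma).$$
Moreover $|g-g_N|_\mu\le CN^{-2\zeta}$ and $\sum_j\gamma_js_{jT}^{\mu/2-1}\le C\tau^{\mu/2}$. By (6), replacing $(z_j,g)$ by $(y_j,g_N)$ costs at most $C\nu^2\tau^{\mu/2}(N^{-\zeta}+\sqrt\gamma)$.

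On the range of $\Pi$, define a bilinear map by $U[q_i,q_l]:=Q[q_i,q_l]/(\lambda_i+\lambda_l)$. It satisfies
$$2U[Hy,y]=Q[y,y],\qquad\mathbb E\,U[\Pi\xi(\theta_*),\Pi\xi(\theta_*)]=\tfrac{\sigma^2}4g_N,$$
and $|U[u,w]|_\mu\le CN^{\alpha+1}\|u\|\,\|w\|$. With $u_j:=U[y_j,y_j]$, expanding $u_{j+1}$ gives
$$\gamma_jQ[y_j,y_j]-\tfrac{\sigma^2}4\gamma_j^2g_N=(u_j-u_{j+1})+\gamma_j^2U[Hy_j,Hy_j]+D_j .$$
Here $D_j$ is a martingale difference with $\mathbb E|D_j|_\mu^2\le CN^{2\alpha+3}\gamma^2\gamma_j$. We apply $\Phi_{jT}$, sum over $j$, and bound the three terms in $\|\cdot\|_1$.

- Summation by parts turns the first into $-u_T+\sum_j\gamma_jH\Phi_{jT}u_j$. Since $\|H\Phi_{jT}u\|_1\le Cs_{jT}^{\mu/2-2}|u|_\mu$, it is $O(N^{\alpha+2}\nu^2)$.
- The second is $O(N^{\alpha+2}\nu^2\gamma\tau^{\mu/2})$ by (6).
- The third is $O(N^{\alpha+2}\gamma)$ in $L^2$, by orthogonality and $\sum_j\gamma_js_{jT}^{\mu-2}\le C$.

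The total error is at most
$$C\nu^2\tau^{\mu/2}\big[N^{-\zeta}+\sqrt\gamma+N^{\alpha+2}(\tau^{-\mu/2}+\gamma)\big].$$
By (1), taking for $N$ a small power of $T$ makes the bracket polynomially small. ∎

*Proof of Theorem 3.1.* Let $t=t_T\asymp\tau$. Since $2a>\omega-1$, (1) and (12) give
$$t^{1/2}Y^2\le2t^{-1/2-a}+2\ell^6t^{1/2}S^2\le T^{-\kappa_1}\mathcal E_T,$$
where $\kappa_1>0$ does not depend on $\epsilon$ once $\epsilon$ is small. Next,
$$\nu t^{r/2}Y=\big(\nu^2t^{\mu/2}\cdot t^{1/2}Y^2\big)^{1/2}\le C\ell\,T^{-\kappa_1/2}\mathcal E_T .$$
Hence $W(t)\le T^{-\kappa_1/3}\mathcal E_T$. We bound $\|\mathcal D_T+\bar d_T\|_1$ in three cases.

- If the drift is present, we use Lemma B.3.
- If $\alpha r\le1$, then $\bar d_T=0$ and $\nu^2t^{\mu/2}\le\ell^2\gamma t^{1/\alpha-1/2}\le W(t)$. We use (14).
- If $\mu=0$, both vectors are $O((\nu^2+W(t))\log T)$.

Combining with (13), on an event $\Omega$ of overwhelming probability,
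$$\delta_T=\Phi_{-1,T}\delta_0+\bar d_T+z_T+e_T,\qquad\mathbb E\big[\|e_T\|_1^2\mathbf 1_\Omega\big]^{1/2}\le T^{-\kappa'}\mathcal E_T+\gamma T^{3\epsilon}\mathbf 1_{\mu=0}.$$
On $\Omega$, $\|\delta_T\|$ is polynomially small. By (9), $f(\theta_T)-f_*$ equals $\frac12\|\delta_T\|_1^2$ up to a polynomially small relative error. The complement of $\Omega$ is negligible: the loss is capped, the moments of $z_T$ are polynomially bounded, and $\mathcal E_T\ge1/T$. As $z_T$ is centered,
$$\mathbb E\|\Phi_{-1,T}\delta_0+\bar d_T+z_T\|_1^2=\|\Phi_{-1,T}\delta_0+\bar d_T\|_1^2+\sigma^2\sum_k\gamma_k^2\operatorname{Tr}(H^2\Phi_{kT}^2).$$

Finally, $1-x\ge e^{-x-x^2}$ on $[0,1/2]$ gives $0\preceq e^{-\tau_kH}-\Phi_{kT}\preceq\gamma e^{-\tau_kH/2}$, with $\tau_{-1}=\tau$. Replacing products by exponentials moves the deterministic vector by $O(\gamma\mathcal E_T\log T)$ in $\|\cdot\|_1$. It multiplies the variance by $1+O(\gamma)$, since $\operatorname{Tr}(H^2e^{-sH})\asymp(1+s)^{1/\alpha-2}$. The triangle inequality in $L^2$ concludes, after decreasing $\kappa'$ and renaming $\epsilon$. ∎

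### B.4 Asymptotic Equivalents (Theorem 4.2)

**Bias.** Comparison with an integral gives $\frac12\|e^{-\tau H}\delta_0\|_1^2\sim C_B\tau^{-\omega}$.

**Constant schedule.** A Riemann sum gives $V_T\sim\sigma^2\gamma\operatorname{Tr}(H)/4$. By (1), $\gamma^2\tau^\mu\le\gamma T^{-\kappa}$. The drift and the errors of Theorem 3.1 are therefore negligible.

**Variance for WSD.** We have $\gamma\sim(1+1/X)\tau/T$ and $\gamma_k\asymp\gamma\sqrt{(\tau_k+\gamma_k)/\tau}$. Hence
$$V_T\asymp\gamma\tau^{-1/2}\int_0^\tau\sqrt s\,(1+s)^{1/\alpha-2}ds\asymp\gamma\tau^{v-1}\asymp\tau^v/T .$$
If the drift is not present, then $r\le v$, so $\gamma^2\tau^\mu=\gamma\tau^r\cdot\gamma\tau^{r-1}\le CT^{-\kappa}V_T$. The claim follows in that case.

**Drift.** Otherwise, let $K(s):=\langle g,He^{-sH}g\rangle$, which is equivalent to $\alpha^{-1}G\,\Gamma(2-\mu)L^{\mu-1}s^{\mu-2}$ as $s\to\infty$. Then
$$\tfrac12\|d_T\|_1^2=\frac{\sigma^4}{32}\sum_{j,k}\gamma_j^2\gamma_k^2\,K(\tau_j+\tau_k).$$
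The measure with mass $\gamma_k^2/(\gamma\tau)$ at $\tau_k/\tau$ converges weakly to $\eta(Xx)\,dx$ on $[0,1]$. For fixed $x_0>0$ and large $T$, the pairs with $\tau_j+\tau_k\le x_0\tau$ contribute at most $C\gamma^2(x_0\tau)^\mu$. Letting $T\to\infty$ and then $x_0\to0$,
$$\tfrac12\|d_T\|_1^2\sim C_D\,\gamma^2\tau^\mu X^{-\mu}P(X)\sim C_DJ_\mu(c)\,\tau^{2+\mu}/T^2 .$$

**Cross term.** Let $\bar\omega:=(\omega+2-\mu)/2$. By Assumption 4.1 and Abel summation, $\sum_{i>N}\lambda_i\langle\delta_0,q_i\rangle\langle g,q_i\rangle=o(N^{-\alpha\bar\omega})$. A second Abel summation gives $\langle\delta_0,He^{-sH}g\rangle=o(s^{-\bar\omega})$. Only arguments $s\ge\tau$ occur, so the cross term is $o(\gamma\tau^{1-\bar\omega})=o(\tau^{-\omega}+\gamma^2\tau^\mu)$.

Thus $\widetilde{\mathcal R}_T$ is equivalent to the right side of (3), which is at least $c_1\mathcal E_T^2$. Theorem 3.1 concludes. ∎

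### B.5 Optimal Base Learning-Rate (Theorem 5.1)

**First phase.** Slock's model with label noise $\pm\sigma$ is an instance of Example 1, and a sequence admissible for $\mu$ is admissible for $0$. Its risk is therefore equivalent to the first two terms of (3). By Colomban et al. (2026, Theorem 5.1 and Table 2), this risk is asymptotically minimized by a base learning-rate with $\tau\asymp T^{1/(\omega+v)}$.

At that learning-rate, the hypothesis on $\mu$ gives $\gamma^2\tau^\mu=o(\tau^{-\omega})$. So $\gamma\tau^{1/\alpha}$ and $(\gamma\tau^r)^2$ are $O(\tau^{1-\omega})$, and the sequence is admissible. The third term of (3) is negligible along this sequence and nonnegative along every other one, which proves the claim.

**Second phase.** Here $\mu>2v-1$, so the drift is present. The sum of the first and third terms of (3) is minimized at $\tau_*$, with value (4). This choice is admissible because $1/\alpha<r$ and $(\gamma\tau_*^r)^2\asymp\tau_*^{1-\omega}$. The hypothesis on $\mu$ gives $\tau_*^v/T=o(\tau_*^{-\omega})$, so the variance is negligible. ∎

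### B.6 Optimal Cooldown Length (Theorem 5.2)

**Near $c=1$.** Write $X=1+x_0$. Let $P_0(X)$ be defined as $P(X)$ with $\sqrt x$ in place of $\eta(x)$. By homogeneity, $P_0(X)=X^{1+\mu}P(1)$. Differentiating at $X=1$,
$$2\int_0^1\sqrt y\,(1+y)^{\mu-2}dy=(1+\mu)P(1).$$
Since $\int_1^X(\sqrt x-1)\,dx=x_0^2/4+O(x_0^3)$, we obtain
$$P(X)/P_0(X)=1-(1+\mu)x_0^2/4+O(x_0^3).$$
Also $(1+X)^2/(4X)=1+x_0^2/4+O(x_0^3)$. Multiplying the two expansions,
$$J_\mu(c)/J_\mu(1)=1-\mu x_0^2/4+O(x_0^3).$$

**Near $c=0$.** We have $J_\mu(c)=(1+1/X)^2I(X)$, with
$$I(X):=\int_0^1\!\!\int_0^1\eta(Xx)\eta(Xy)(x+y)^{\mu-2}dx\,dy .$$
As $X\to\infty$, $I(X)$ increases to $I_\infty=(2-2^\mu)/(\mu(1-\mu))$. Restricting the difference to $[0,1/X]^2$ gives $I_\infty-I(X)\ge c_1X^{-\mu}$. As $\mu<1$, this outweighs the factor $1+O(1/X)$. Hence $J_\mu(c)<I_\infty$ for small $c>0$. ∎

### B.7 Arbitrary Schedules (Theorem 5.3)

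Fix any schedule in $[0,1/2]^T$. Let $w_k$ be the first coordinate of $\theta_k$. Let $\theta'_k$ and $\xi'_k$ be the components of the iterate and the noise orthogonal to $q_1$. Set $u_k:=\langle h,\theta_k\rangle$ and $p_k:=\frac12\lambda_1\varphi'(u_k)w_k^2\ge0$. Then
$$\theta'_k=\Phi_{-1,k}\theta_0'-\sum_{j<k}\gamma_j\Phi_{jk}(p_jh+\xi_j').\tag{17}$$
Let $\Xi:=\sum_k\gamma_k\mathbb Ep_k$ be the total forcing, and suppose first that $\tau\ge1$.

**The noise sustains the forcing.** We have $|w_{k+1}|\le(1-\gamma_k\lambda_1/2)|w_k|+\gamma_k\sigma$, so $w_k$ and $p_k$ are bounded. Since $\|H\Phi_{jk}h\|\le Cs_{jk}^{-(3-\mu)/2}$, (17) shows that $\langle h,H\theta_k'\rangle$ is bounded. Thus $|u_{k+1}-u_k|\le C\gamma_k$.

As $|(\log\varphi')'|\le2$, it follows that $\varphi'(u_{k+1})\ge e^{-C\gamma_k}\varphi'(u_k)$. Moreover $\mathbb E[w_{k+1}^2\mid\mathcal F_k]\ge(1-3\gamma_k)w_k^2+\sigma^2\lambda_1\gamma_k^2$. Therefore
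$$\mathbb Ep_{k+1}\ge(1-C\gamma_k)\,\mathbb Ep_k+c_1\gamma_k^2\,\mathbb E\varphi'(u_k).$$
Summing over $k$,
$$1+\Xi\ge c_1\sum_k\gamma_k^2\,\mathbb E\varphi'(u_k).\tag{18}$$

**The forcing cannot switch off early.** By (17), (15) and $\langle h,\Phi_{jk}h\rangle\le Cs_{jk}^{\mu-1}$,
$$\sum_k\gamma_k\mathbb E|u_k|\le C\tau+C\tau^\mu\,\Xi .$$
Suppose $\Xi\le\tau^{1-\mu}$, so that the right side is $O(\tau)$. Since $\sqrt{\varphi'(u)}\ge e^{-|u|}/\sqrt2$, Jensen's inequality gives $\sum_k\gamma_k\mathbb E\sqrt{\varphi'(u_k)}\ge c_1\tau$. By Cauchy–Schwarz and (18), $1+\Xi\ge c_1\tau^2/T$. In all cases,
$$1+\Xi\ge c_1\min\{\tau^{1-\mu},\ \tau^2/T\}.$$

**Lower bound on the risk.** Consider odd indices $i\ge3$ with $\lambda_i\le1/(2\tau)$. On these coordinates $h_i<0$ and every $\Phi_{jT}$ is at least $1/2$. By (17), $\mathbb E\theta_{T,i}\ge\frac12(i^{-\beta/2}+\Xi|h_i|)$. Summing $\frac12\lambda_i(\mathbb E\theta_{T,i})^2$ gives $\mathcal R_T\ge c_1(\tau^{-\omega}+\Xi^2\tau^{\mu-2})$. Since $\omega<2-\mu$, we may replace $\Xi$ by $1+\Xi$, and so
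$$\mathcal R_T\ge c_1\Big(\tau^{-\omega}+\min\Big\{\tau^{-\mu},\ \frac{\tau^{2+\mu}}{T^2}\Big\}\Big).$$
If $\tau<1$, the same argument with $\lambda_i\le1/2$ gives $\mathcal R_T\ge c_1$.

**Conclusion.** We have $\tau^{-\mu}\ge T^{-\mu}$ and $\mu<q$. Hence every schedule has $\mathcal R_T\ge c_1T^{-q}$, and Theorem 5.1 gives the matching upper bound.

The same inequality shows that $\mathcal R_T=O(T^{-q})$ forces $\tau\asymp T^{2/(\omega+2+\mu)}$. For WSD, every nearly minimizing sequence of base learning-rates is therefore admissible. By Theorem 5.1, the infimum over $\gamma\in(0,1/2]$ is equivalent to (4). ∎
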